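\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\bphi}{\bar{\varphi}}
\newcommand{\LP}{\overline{W}}

\title{Self-Enforcing Prices for Ridesharing Networks\\ that Guarantee Competitive Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridesharing platform can propose a trip but cannot compel anyone to take it. Ma, Fang and Parkes showed that competitive prices can still be sustained when the future is known, drivers have identical costs, and riders do not wait. We show that this is an instance of a general principle. Our model allows uncertainty, heterogeneous drivers and strategic patient riders. It is finite, information is symmetric, entry is voluntary, and a refusal changes only the refuser's own route.

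Fix a network of possible moves and a scenario tree. We prove that if a competitive equilibrium exists for every choice of costs, values and arrivals, then every competitive equilibrium is \emph{self-enforcing}: it is a subgame-perfect outcome of a mechanism that uses no fines or subsidies and is competitive from every history onward. Existence at every history of one economy is not enough. If the network has a single entry point, replanning needs no memory.

We then determine when the hypothesis survives uncertainty, for identical drivers and impatient riders on a network with a single entry point. It holds for every scenario tree if the space-time network, including the option to stay home, is planar. If the network is not planar and its decision points have distinct times, one random event with at most three outcomes can empty the core.
\end{abstract}

\section{Introduction}

Ridesharing platforms promise reliable service while depending on people who are free to ignore them. A driver can refuse a trip and head elsewhere. A rider who is in no hurry can refuse a price and ask again later. The platform must then make a new plan, and the hope of better prices in the new plan may be the reason for the refusal.

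\citet{MFP} resolved this difficulty for an idealized market. Their \emph{spatio-temporal pricing} (STP) mechanism computes a competitive equilibrium (CE) and keeps it as long as drivers comply. After a refusal it switches to the CE of the remaining market that drivers like least. Compliance is then a subgame-perfect equilibrium. The proof represents the market as a minimum cost flow problem and uses the $M^\natural$ concavity of its value. Their concluding section names three features of real markets that destroy this structure:
\begin{itemize}
\item (Uncertainty) The value of a fleet's position is an average over scenarios, and an average of $M^\natural$ concave functions need not be $M^\natural$ concave.
\item (Heterogeneous drivers) Drivers with different costs or deadlines are not units of one flow.
\item (Patient riders) A rider who can choose among several trips is not an edge of the network. She also has refusals of her own to consider.
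\end{itemize}

Each feature raises two questions. Do equilibrium prices exist? If so, can they be sustained without contracts? For a single economy the second requirement is strictly stronger. Example~\ref{ex:hub} has two drivers, one coin toss, and a CE after every history, yet under every core-selecting mechanism some driver gains by refusing.

\subsection{Our results}

We show that for a network as a whole, the two questions have the same answer. Whenever the network guarantees that a CE exists, there is a mechanism with the following properties, exactly and in markets of any size:
\begin{itemize}
\item Accepting every dispatch is a subgame-perfect equilibrium, for drivers and patient riders alike.
\item From every history onward, the outcome is a CE with anonymous trip prices. It is therefore welfare-optimal, in the core, envy-free and individually rational.
\item The only payments are fares for rides that take place, so the budget balances whatever anyone does.
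\end{itemize}

\paragraph{The model.} Participants travel through a finite network of \emph{positions}. A position records a time, a place, and any other relevant attribute, such as a driver's deadline or a rider's destination. Our main assumptions are:
\begin{enumerate}[(i)]
\item Information is symmetric and arrives along a known finite scenario tree. Utilities are quasi-linear and risk neutral.
\item At each entry point of the network there is an option to stay home.
\item A refusal changes only the refuser's route. A driver whose rider refuses drives on with an empty seat, and a rider whose driver refuses leaves the platform.
\end{enumerate}
A network and a tree \emph{guarantee equilibrium} if a CE exists for all costs, values and arrivals.

\paragraph{Main results.} Theorem~\ref{thm:main} states that a network and a tree guarantee equilibrium if and only if every economy on them has a mechanism with the properties above. Any CE can be the mechanism's outcome. After a refusal, the mechanism selects the CE that puts the lowest value on the position to which the refuser has gone. The proof uses no discrete convexity and does not need participants to be substitutes. It applies the existence hypothesis to an auxiliary economy with one extra entrant, who may pay to take the place that the refuser vacated.

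One consequence concerns deterministic markets in which each driver gives at most one ride. There, drivers and riders can be arbitrarily heterogeneous, and both can wait and sink costs over many periods (Corollary~\ref{cor:twosided}). In such markets some memory of the refusal is unavoidable (Example~\ref{ex:memory}). Theorem~\ref{thm:stp} shows that none is needed if the network has a single entry point: the STP rule itself then works whenever equilibrium is guaranteed.

Theorem~\ref{thm:planar} answers the question about uncertainty for \emph{fleet networks}, which have identical drivers, impatient riders and a single entry point. On a planar fleet network, STP retains all the properties above under arbitrary, arbitrarily correlated uncertainty. On a non-planar one whose positions have distinct times, there is an economy in which no mechanism can be core-selecting. We also classify two families with simultaneous positions. On the location-time graphs of \citet{MFP} with a long enough horizon, the guarantee survives all uncertainty only for one location, or for two locations one period apart. On a bipartite road map with trips between neighboring stops on an alternating timetable, it survives exactly when the map is a single street.

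\subsection{Related Work}

The closest work on uncertainty is by \citet{CFT}. They extend spatio-temporal pricing to scenario trees, with exact guarantees for a continuum of drivers and asymptotic guarantees for large markets. Their results apply to general networks and to all approximate equilibria. Ours concern the obedient equilibrium, and identify when exact guarantees are available for finitely many drivers.

A refusal is a sunk investment that changes the market in which one later trades. \citet{CMP} show that a suitable selection from the core supports efficient investment in finite matching markets with one investment stage, and \citet{FR} study when competition removes hold-up. The idea of disciplining a deviation through the choice of a core point is due to this literature and to \citet{MFP}. Our contribution is that a suitable choice exists at every stage whenever equilibrium is guaranteed.

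Domains that guarantee equilibrium in static markets are studied by \citet{GS}, \citet{DKM} and \citet{BK}. Our extra entrant plays a role similar to that of the unit-demand bidders in the maximal domain theorem of \citet{GS}.

\citet{KSA} and \citet{SSS} give sufficient conditions for stochastic programs to be totally unimodular. The positive half of Theorem~\ref{thm:planar} uses the standard representation of planar flows by heights on faces \citep{KNK}. Related changes of variables appear in inventory theory \citep{Zipkin} and in rounding fractional servers on a line \citep{Turk}. The converse examines vertices in time order, as in the planarity test of \citet{LEC}, and its two obstructions resemble those in the proof of Kuratowski's theorem by \citet{Thom}.

\section{Preliminaries}\label{sec:prelim}

Time runs from $0$ to $T$. A \emph{network} $G$ is a finite directed graph whose vertices are \emph{positions} and whose edges are \emph{moves}. Position $u$ has a time $\tau(u)$. The position $s$ stands for having left the platform, and is the only position with time $T$. A move $e$ goes from its tail $e^-$ to a strictly later head $e^+$. It \emph{crosses} time $t$ if $\tau(e^-)<t\le\tau(e^+)$.

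There is a finite set of \emph{trips}, each with a start time. A move $e$ has an integer \emph{seat vector} $\sigma_e$, indexed by the trips that start at $\tau(e^-)$. Either $\sigma_e\ge 0$, and the move supplies these seats, or $\sigma_e$ is minus a unit vector, and the move \emph{needs a seat}. A move that needs a seat ends at $s$. Every position other than $s$ has an outgoing move that needs no seat. A position with no incoming move is an \emph{entry}. We assume that every entry has a move to $s$ that needs no seat, which we call staying home.

A \emph{scenario tree} $\tree$ is a finite rooted tree whose nodes at depth $t$ are the possible states of public information at time $t$. Every node has positive probability. A quantity attached to a position, move or trip is \emph{adapted} if it depends only on the node reached when that position, move or trip begins. All quantities below are adapted, and we usually omit the node. We write $\E_t$ for expectation given the node at time $t$.

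An \emph{economy} on $(G,\tree)$ specifies:
\begin{itemize}
\item a real cost $c_e$ for each move;
\item a number $n_u\in\mathbb{Z}_{\ge0}$ of \emph{participants} who arrive at each position $u\neq s$;
\item for each trip and each node at its start time, a finite set of \emph{impatient riders}. Rider $j$ wants trip $g(j)$, has value $v_j\ge0$, and takes prices as given.
\end{itemize}
The participants are the drivers and the patient riders. A patient rider's value is a negative cost on a move that needs a seat. Participants of different types occupy different positions. People who arrive at different nodes of $\tree$ are different people. Everyone maximizes expected value plus money minus costs.

At each time $t$, after the node is revealed, play proceeds as follows.
\begin{enumerate}
\item The mechanism dispatches a move to each participant at a position with time $t$. It prices the trips that start at $t$ and assigns riders to seats.
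\item These participants simultaneously accept or refuse. One who refuses takes any move from her position that needs no seat, bears its cost, and carries no one.
\item Those who accept go to the heads of their moves. A ride takes place if neither party refused, and the rider then pays the price to the driver. A rider whose driver refused leaves with no value and no payment.
\end{enumerate}
All actions are observed. A mechanism is \emph{subgame-perfect incentive compatible} (SPIC) if always accepting is a subgame-perfect equilibrium. An outcome is in the \emph{core} if it runs no expected deficit, and every set of people receives in expectation at least the welfare that it could produce alone. A mechanism is \emph{core-selecting} if, from every history, acceptance leads to a core outcome of the remaining economy.

\begin{example}[A hub and a fork]\label{ex:hub}
Two drivers are at $r$ at time $0$. Each can stay home, or pay $1/4$ to reach either a fork $F$ at time $1$ or a hub $H$ at time $2$. From both $F$ and $H$ there are moves to $A$ and $B$ at time $3$, and from each of these a trip leads to $s$. All other costs are zero. At time $2$ a fair coin determines whether a rider of value $1$ will appear at $A$ or at $B$. Thus a driver at $H$ sees the coin before she chooses, and a driver at $F$ does not.

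The unique optimal plan sends one driver to $H$ and the other home. Either driver could do the job, so both receive $0$ in the core. Suppose that the driver sent to $H$ goes to $F$ instead. She is now alone, and the remaining welfare is $1/2$. She can produce this amount with either of the two possible riders, so the core gives her all of it. Her refusal earns $1/2-1/4>0$. Hence no core-selecting mechanism is SPIC.
\end{example}

\section{Competitive Equilibrium}

\subsection{Plans and prices}

Fix a node $\omega$ at time $t$. A \emph{state} $x$ gives, for each position $u\ne s$ with $\tau(u)\ge t$, the number $x_u$ of participants who are bound for $u$ on a move that crosses $t$. The \emph{continuation} $(\omega,x)$ consists of these participants and the part of the economy from $\omega$ onward. Expectations in this section are conditional on $\omega$. The whole economy is the continuation at the root with $x=0$.

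A \emph{plan} specifies the number $f_e\in\mathbb{Z}_{\ge0}$ of participants on each move with $\tau(e^-)\ge t$, and whether each impatient rider is served, $y_j\in\{0,1\}$. It must satisfy, in every scenario,
\begin{equation}\label{eq:plan}
\sum_{e:\,e^-=u}f_e=x_u+n_u+\sum_{e:\,e^+=u}f_e\quad(u\ne s),
\qquad
\sum_{j:\,g(j)=g}y_j\le\sum_e\sigma_{e,g}f_e\quad(\text{all trips }g).
\end{equation}
Its welfare is $\E[\sum_jv_jy_j-\sum_ec_ef_e]$. Let $W(x)$ be the maximum welfare. Let $\LP(x)$ be the value of the linear relaxation, which is defined for all real $x\ge0$.

A \emph{dual solution} consists of adapted prices $p_g\ge0$ and adapted position values $\varphi_u$, with $\varphi_s=0$, such that
\begin{equation}\label{eq:dual}
\varphi_{e^-}\ \ge\ p\cdot\sigma_e-c_e+\E_{\tau(e^-)}[\varphi_{e^+}]\qquad\text{for every move }e.
\end{equation}
These constraints do not involve $x$. Writing $\bphi_u=\E[\varphi_u]$, the dual objective is
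\[
D(x)=\sum_ux_u\bphi_u+\E\Big[\sum_un_u\varphi_u+\sum_j(v_j-p_{g(j)})^+\Big].
\]

\begin{definition}[Competitive equilibrium]
A plan and a dual solution form a CE if (i) inequality \eqref{eq:dual} is tight whenever $f_e>0$; (ii) impatient riders with $v_j>p_{g(j)}$ are served, and those with $v_j<p_{g(j)}$ are not; and (iii) every trip with a spare seat has price zero. The pair $(G,\tree)$ \emph{guarantees equilibrium} if every economy on it has a CE.
\end{definition}

Condition (i) says that every participant follows a best contingent route at the prices $p$. The next lemma collects standard consequences of duality. All omitted proofs are in the Appendix.

\begin{lemma}\label{lem:ce}
\begin{enumerate}[(a)]
\item A continuation has a CE if and only if $W(x)=\LP(x)$. Its CEs are then the pairs of an optimal plan and an optimal dual solution.
\item In a CE, a participant at $u$ has expected continuation utility $\varphi_u$. The outcome is welfare-optimal and in the core. No one envies another participant at her position, or another impatient rider on her trip.
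\item If everyone accepts at time $t$, a CE restricts to a CE of the continuation at each child of $\omega$.
\end{enumerate}
\end{lemma}

Example~\ref{ex:hub} has a CE after every history. At time $0$, give the rider's trip the price $1/4$. At time $1$, give it the price $1$ if no driver remains or the only one is at $F$, and the price $0$ otherwise. All other prices are zero. From time $2$ onward the market is a deterministic flow problem.

\subsection{The value of an extra participant}

Let $\chi_u$ be the unit vector of position $u$, with $\chi_s=0$. The welfare gain from one more participant bound for $u$ is
\[
\Phi_u(x)=W(x+\chi_u)-W(x).
\]
In a CE we have $W(x+\chi_u)\le D(x+\chi_u)=W(x)+\bphi_u$, and so
\begin{equation}\label{eq:lower}
\bphi_u\ge\Phi_u(x)\qquad\text{in every CE of }(\omega,x).
\end{equation}
Say that an entry $r$ \emph{feeds} $u$ at time $t$ if there is a directed path from $r$ to $u$ whose last move crosses $t$. The head of any move that crosses $t$ is fed by some entry.

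\begin{lemma}[Entry]\label{lem:entry}
Suppose that $(G,\tree)$ guarantees equilibrium. Then every continuation $(\omega,x)$ of every economy has a CE. Moreover, if one entry feeds all positions of a set $U$ at the time of $\omega$, then some CE has $\bphi_u=\Phi_u(x)$ for all $u\in U$.
\end{lemma}

For the proof we add one participant at the entry and charge her $\Phi_u(x)$ for reaching $u$. She adds nothing to the optimal welfare. Since the enlarged economy has a CE, fractions of her add nothing either, and this determines the position values.

\section{Self-Enforcing Prices}

\subsection{The local repricing mechanism}

\begin{definition}[Local repricing]
The mechanism starts with any CE and follows it as long as everyone accepts. If some participants refuse at time $t$, let $B$ be the set of positions for which they are now bound. At time $t+1$ the mechanism adopts a CE of the continuation that minimizes $\sum_{b\in B}\bphi_b$.
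\end{definition}

If the continuation has a CE, the minimum is attained: the optimal dual solutions form a polyhedron, on which the objective is bounded below by \eqref{eq:lower}. A refuser is never fined or excluded. She faces the same prices as everyone else, and they clear the market. We now state our main result, for the model of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every network $G$ and scenario tree $\tree$, the following are equivalent.
\begin{enumerate}[(i)]
\item Every economy on $(G,\tree)$ has a CE.
\item Every economy on $(G,\tree)$ has an SPIC mechanism whose outcome from every history onward is a CE.
\end{enumerate}
When they hold, local repricing is such a mechanism, whichever CE it starts with.
\end{theorem}

To see the idea, suppose that a participant who was sent to $a$ goes to $b$, so that the state is $x'=x-\chi_a+\chi_b$ instead of $x$. Lemma~\ref{lem:entry} gives a CE at $x'$ in which the \emph{vacated} position $a$ has value $\Phi_a(x')$. Comparing it with the abandoned plan shows that it values $b$ at no more than $\Phi_b(x)$. By \eqref{eq:lower}, the old prices valued $b$ at least this highly, and at those prices she had no reason to go there.

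Call a network a \emph{one-ride network} if its positions other than $s$ are divided into driver positions and rider positions, no move joins the two classes, and the following holds. Moves that need a seat start at rider positions. Moves that supply seats start at driver positions, supply exactly one seat, and end at $s$. Commuter carpooling is an example. Before they are matched, both sides may wait, relocate and give up options in any way.

\begin{corollary}\label{cor:twosided}
On a one-ride network without uncertainty, a CE always exists, and every CE is the outcome of an SPIC mechanism that is competitive from every history onward.
\end{corollary}

\subsection{Replanning without memory}

Following \citet{MFP}, a mechanism is \emph{temporally consistent} if the plan and prices it adopts after a refusal depend only on the continuation. Local repricing also uses the refusers' positions. In the setting of Corollary~\ref{cor:twosided}, some such memory is necessary.

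\begin{example}\label{ex:memory}
At time $0$, a driver at $d$ can stay home or move to $d'$ or $d''$, and a rider at $q$ can stay home or move to $q'$ or $q''$. There is one trip, at time $1$. A driver at $d'$ or $d''$ supplies a seat at no cost. A rider at $q'$ or $q''$ can take a seat, with value $1$, or leave. Staying home and leaving cost nothing.

A temporally consistent mechanism that is competitive from every history assigns some price $p$ to the continuation with one driver at $d''$ and one rider at $q''$. Suppose that $p\ge1/2$. Start with two drivers at $d$ and one rider at $q$. Let the moves to $d',d'',q',q''$ cost $1/5,\,2/5,\,1,\,0$. The optimal plan sends the rider to $q''$, one driver to $d'$ and the other home, so both drivers receive $0$. By going to $d''$, the first driver receives $p-2/5>0$. If $p<1/2$, exchange the roles of drivers and riders. In either case the mechanism is not SPIC.
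\end{example}

The difficulty is that no CE is worst for both sides. By Lemma~\ref{lem:entry}, this conflict cannot arise when one entrant could have reached every occupied position.

\begin{definition}[STP on a scenario tree]
At time $0$, and in the period after any refusal, the mechanism adopts a CE of the continuation $(\omega,x)$ that minimizes $\sum_ux_u\bphi_u$. Ties are broken by a rule that depends only on the continuation. At other times it follows the current CE.
\end{definition}

\begin{theorem}\label{thm:stp}
Suppose that $G$ has a single entry and that $(G,\tree)$ guarantees equilibrium. Then in every economy on $(G,\tree)$, STP is temporally consistent and SPIC, and its outcome from every history onward is a CE. When it replans at state $x$, each participant bound for $u$ receives expected utility $\Phi_u(x)$.
\end{theorem}

\section{Pricing under Uncertainty}

A \emph{fleet network} has a single entry $r$, with $\tau(r)=0$, and each of its moves is a separate trip on which the move supplies one seat. All participants are then identical drivers, and all riders are impatient. Drivers may still arrive at any position. The network contains the move from $r$ to $s$, whose riders can be read as outside work.

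Without uncertainty, every fleet network guarantees equilibrium by the integrality of flows. Theorem~\ref{thm:stp} thus recovers the incentive theorem of \citet{MFP} in network form. With uncertainty, the answer depends on whether the underlying graph is planar.

\begin{theorem}\label{thm:planar}
Let $G$ be a fleet network.
\begin{enumerate}[(i)]
\item If $G$ is planar, then $(G,\tree)$ guarantees equilibrium for every $\tree$. Hence STP has the properties of Theorem~\ref{thm:stp} in every stochastic economy on $G$.
\item If $G$ is not planar and its positions have distinct times, then some economy on $G$ has an empty core. Its scenario tree branches once, into at most three outcomes, and all its costs equal $1$.
\end{enumerate}
\end{theorem}

The proof passes through a rounding property. An \emph{adapted circulation} is an adapted family of real numbers $z_e$ that, in each scenario, has equal inflow and outflow at every position, including $r$ and $s$. It \emph{can be rounded} if some integer adapted circulation agrees with it at every move and node where it is an integer.

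\begin{lemma}[Rounding]\label{lem:round}
Let $G$ be a fleet network. If every adapted circulation on $(G,\tree)$ can be rounded, then $(G,\tree)$ guarantees equilibrium. Otherwise, some economy on $(G,\tree)$ with all costs equal to $1$ has an empty core. In this economy no optimal plan has anonymous trip prices that are individually rational for riders and envy-free for riders and drivers, when fares are the only payments.
\end{lemma}

The last sentence shows that the failure does not depend on insisting on the core.

Four moves that cross time $t$ can be split into two pairs in three ways. Such a pairing is \emph{linked after $t$} if there are two disjoint connected sets of positions with times at least $t$, each containing the heads of one pair. Connectivity ignores directions. It is \emph{linked before $t$} if the same holds for the tails, with times less than $t$. The four moves form a \emph{knot} if two pairings are linked after $t$ and the third is linked before or after $t$.

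The network of Example~\ref{ex:hub} is $K_{3,3}$, and its four moves that cross time $2$ form a knot.

\begin{lemma}[Knots]\label{lem:knot}
Let $G$ be a fleet network.
\begin{enumerate}[(a)]
\item If $G$ has a knot at time $t$, then some adapted circulation cannot be rounded, on a tree that branches only at time $t$, into at most three outcomes.
\item If $G$ is not planar and its positions have distinct times, then it has a knot.
\end{enumerate}
\end{lemma}

Each linked pairing lets the economy prescribe the total flow on a pair of moves. Prescribing all three pairings can force half a driver onto a move.

We now consider two families with simultaneous positions. The first is the location-time graph of \citet{MFP}. Locations have travel times $\delta(a,b)\ge1$, with $\delta(a,a)=1$. There is a position $(a,t)$ for each location $a$ and $1\le t<T$. It has a move to $(b,t+\delta(a,b))$ whenever that position exists, and an exit to $s$. We add an entry $r$ with moves to $s$ and to every $(a,1)$.

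\begin{corollary}\label{cor:mfp}
Let $T\ge4+\max\delta$. This fleet network guarantees equilibrium for every scenario tree if and only if there is one location, or there are two locations with both travel times equal to $1$. In all other cases the core can be empty, even if the moves from $r$ and the exits are free and have no riders.
\end{corollary}

For the second family, take a connected bipartite road map and $T\ge3$. Stops of one class have positions at the odd times in $\{1,\dots,T-1\}$, and stops of the other class at the even times. A move goes to a neighboring stop in one period or returns to the same stop in two. There are moves from $r$ to $s$, from $r$ to each stop's first position, and from each stop's last position to $s$.

\begin{corollary}\label{cor:street}
This fleet network guarantees equilibrium for every scenario tree if and only if the road map is a path.
\end{corollary}

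\section{Concluding Remarks}

In our model, the freedom to refuse costs nothing on any network that guarantees equilibrium. To extend spatio-temporal pricing to a new class of networks, it is enough to prove an existence theorem. The incentive theorem then follows, and so does temporal consistency if there is a single entry.

\paragraph{The reach of exact results.} The hypothesis is necessary, and Theorem~\ref{thm:planar} and its corollaries show that under uncertainty it is demanding. A single junction in the road map of Corollary~\ref{cor:street} defeats it. On such networks one must restrict the economies or give up some exactness, as \citet{CFT} do. We have not classified all networks with simultaneous positions. The two-location case shows that planarity is not necessary for them.

\paragraph{Information and equilibrium selection.} We assume that costs and values are public. We consider unilateral refusals, and we do not claim that acceptance is the only equilibrium. Private information and coordinated refusals are outside the scope of our theorems.

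\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:ce}}

(a) The relaxation is bounded. It is feasible because every position other than $s$ has a move that needs no seat. Weight each constraint by the probability of its node, and take multipliers $\varphi_u$ and $p_g$ for the two families in \eqref{eq:plan}. The best multiplier for $y_j\le1$ is $(v_j-p_{g(j)})^+$. The dual program is therefore to minimize $D(x)$ subject to \eqref{eq:dual}. In particular, every dual solution satisfies
\begin{equation}\label{eq:weak}
W(x)\le\LP(x)\le D(x)\qquad\text{for every state }x.
\end{equation}
The three CE conditions are the complementary slackness conditions, which proves (a).

(b) On a move $e$ of the plan, the participant's net receipts are $p\cdot\sigma_e$, since any unfilled seat has price zero. Condition (i) and backward induction show that her continuation utility at $u$ is $\varphi_u$. An impatient rider obtains $(v_j-p_{g(j)})^+$. This gives envy-freeness. The pair $(p,\varphi)$ is also a dual solution for the economy formed by any set of people, and its objective there is their total expected utility. The core inequalities, which include individual rationality, follow from \eqref{eq:weak}.

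(c) The constraints and CE conditions of the new continuation are among those of the old one. \qed

\subsection{Proof of Lemma~\ref{lem:entry}}

Let $t$ be the time of $\omega$. We build an auxiliary economy on $(G,\tree)$. At $\omega$ and its descendants it has the given costs, riders and arrivals, together with $x_u$ further arrivals at each $u$. At all other nodes it has no riders, no arrivals and zero costs. Its integer and fractional optima are $\Prob(\omega)W(x)$ and $\Prob(\omega)\LP(x)$. It has a CE, so $W(x)=\LP(x)$, which proves the first claim.

Now let the entry $r$ feed all of $U$. We may assume that $U$ is nonempty and $s\notin U$. Write $\Phi_u=\Phi_u(x)$. Change the auxiliary economy in two ways:
\begin{itemize}
\item One extra participant arrives at $r$, at the ancestor of $\omega$ with time $\tau(r)$.
\item Each move $e$ that crosses $t$ costs $\Prob(\omega\mid\omega')\,\Phi_{e^+}$ at the ancestor $\omega'$ of $\omega$ with time $\tau(e^-)$.
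\end{itemize}

Consider any integer plan. The extra participant is the only person present before time $t$. Along the ancestors of $\omega$ she takes exactly one move that crosses $t$, say with head $u$. Its contribution to the expected cost is $\Prob(\omega)\Phi_u$. From $\omega$ onward the plan is feasible for the state $x+\chi_u$, and no other node contributes to welfare. Its welfare is thus at most
\[
\Prob(\omega)\big(W(x+\chi_u)-\Phi_u\big)=\Prob(\omega)W(x).
\]

Next let $\lambda=1/(|U|+1)$ and $\tilde x=x+\lambda\sum_{u\in U}\chi_u$. In the relaxation, let a fraction $\lambda$ of the extra participant stay home, and send a fraction $\lambda$ to each $u\in U$ along a path whose last move crosses $t$. These paths need no seats, because moves that need a seat end at $s$. Once $\omega$ becomes impossible, the fractions continue along moves that need no seat, at zero cost. From $\omega$ onward use an optimal fractional plan. The resulting welfare is $\Prob(\omega)(\LP(\tilde x)-\lambda\sum_{u\in U}\Phi_u)$.

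The modified economy is an economy on $(G,\tree)$, so its two optima agree. Therefore
\begin{equation}\label{eq:affine}
\LP(\tilde x)\ \le\ W(x)+\lambda\sum_{u\in U}\Phi_u\ =\ \lambda\Big(W(x)+\sum_{u\in U}W(x+\chi_u)\Big).
\end{equation}
Take a dual solution of the continuation that is optimal at $\tilde x$. Since $D$ is affine,
\[
\LP(\tilde x)=D(\tilde x)=\lambda\Big(D(x)+\sum_{u\in U}D(x+\chi_u)\Big).
\]
By \eqref{eq:weak}, each term here is at least the corresponding term on the right of \eqref{eq:affine}. Hence $D(x)=W(x)$, and $D(x+\chi_u)=W(x+\chi_u)$ for every $u\in U$. The first equality says that this dual solution is optimal at $x$. Subtracting it from the second gives $\bphi_u=\Phi_u$. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:stp} and Corollary~\ref{cor:twosided}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i). Assume (i). By Lemmas~\ref{lem:ce} and~\ref{lem:entry}, local repricing is well defined, and at every history it holds a CE of the continuation. The game is finite and actions are observed. By the one-shot deviation principle, it suffices to consider one participant who refuses once, while everyone accepts at all other current and future decisions.

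Fix a history at time $t$, with current prices $p$ and values $\varphi$. Suppose that a participant at $u$ is dispatched to $a$. Accepting gives her $\varphi_u$. Suppose that she refuses and takes a move $e$ with head $b$ and $\sigma_e\ge0$. We allow $a=b$, and either may be $s$.

Fix a node $\omega$ at time $t+1$ that can follow, and let bars denote expectations given $\omega$. Let $x$ be the state that acceptance would have produced. The actual state is $x'=x-\chi_a+\chi_b$. By Lemma~\ref{lem:ce}(c), the old CE restricts to a CE of $(\omega,x)$. So \eqref{eq:lower} gives
\begin{equation}\label{eq:old}
\Phi_b(x)\le\bphi_b.
\end{equation}

The position $a$ is the head of a move that crosses $t+1$. By Lemma~\ref{lem:entry} with $U=\{a\}$, the continuation $(\omega,x')$ has a CE whose values $\psi$ satisfy
\[
\bar\psi_a=\Phi_a(x')=W(x+\chi_b)-W(x').
\]
Let $D$ be its dual objective, so that $D(x')=W(x')$. Applying \eqref{eq:weak} at the state $x$,
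\[
W(x)\ \le\ D(x)\ =\ D(x')+\bar\psi_a-\bar\psi_b\ =\ W(x+\chi_b)-\bar\psi_b .
\]
Thus $\bar\psi_b\le\Phi_b(x)$. The mechanism adopts a CE of $(\omega,x')$ whose values $\varphi'$ minimize $\bphi'_b$. Together with \eqref{eq:old}, this gives
\[
\bphi'_b\le\bar\psi_b\le\Phi_b(x)\le\bphi_b .
\]
By Lemma~\ref{lem:ce}(b), the refuser's expected utility from $\omega$ onward is $\bphi'_b$. Averaging over $\omega$, her utility from refusing is at most
\[
-c_e+\E_t[\varphi_b]\ \le\ p\cdot\sigma_e-c_e+\E_t[\varphi_b]\ \le\ \varphi_u .
\]
The first inequality uses $p\ge0$ and $\sigma_e\ge0$, and the second is \eqref{eq:dual}. So refusing does not help.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stp}]
Temporal consistency holds by definition. At a replanning step with state $x$, the single entry feeds every $u$ with $x_u>0$. By Lemma~\ref{lem:entry}, one CE attains the lower bound \eqref{eq:lower} at all these positions. Every minimizer of $\sum_ux_u\bphi_u$ must therefore have $\bphi_u=\Phi_u(x)$ whenever $x_u>0$. In particular, after a single refusal STP minimizes the value of the refuser's position. This is the only property of the selection that was used in the proof of Theorem~\ref{thm:main}.
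\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twosided}]
Write the position constraints in \eqref{eq:plan} as outflow minus inflow, and the trip constraints as demand minus supply. Negate the rows of the rider positions. Each column then has at most one $+1$, at most one $-1$, and no other nonzero entry. Such a matrix is totally unimodular, so $W=\LP$ in every economy. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

In a fleet network, once $f$ is fixed it is optimal to serve the highest-valued riders on each move. Welfare is then a weighted sum of functions of the single coordinates $f_e$, one for each move and node. Each function is affine between consecutive integers.

\medskip\noindent\emph{Step 1: rounding gives equilibrium.}
Let $f$ be an optimal fractional flow, and let $f^0$ be the flow of any integer plan. Then $f-f^0$ is an adapted circulation. Let $Q$ be the polytope of adapted circulations $z$ with $\lfloor f-f^0\rfloor\le z\le\lceil f-f^0\rceil$. For $z\in Q$, the flow $f^0+z$ is feasible, and its welfare is affine in $z$. So some vertex $z$ of $Q$ gives an optimal flow.

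A vertex is the only adapted circulation with its values on the coordinates that are at their bounds. These values are integers, so any rounding of $z$ equals $z$. Hence $z$ is integral and $W=\LP$.

\medskip\noindent\emph{Step 2: failure of rounding gives $W<\LP$.}
Suppose that $z$ cannot be rounded. Every move lies on a path from $r$ to $s$. Adding enough such paths gives a deterministic integer flow $f^0$ from $r$ to $s$ with $f^0\ge1$ and $f:=f^0+z\ge1$ everywhere. Let $N$ be its value. Place $N$ drivers at $r$, with no other arrivals, and let every move cost $1$.

At a move and node where $f_e$ is an integer $q$, place $q$ riders of value $2$. Where it is not an integer, place $N$ riders of value $1$. In both cases, raise the value of one of these riders by a constant $K>0$, and add $N+1$ riders of value $0$.

The net reward from $k\in[1,N]$ drivers on the move is $K+q-|k-q|$ in the first case and $K$ in the second. With no drivers it is $0$. Thus $f$ maximizes every term at once. An integer flow that did the same would, after subtracting $f^0$, be a rounding of $z$. Hence $W<\LP$.

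\medskip\noindent\emph{Step 3: if all $N$ drivers start at $r$ and $W<\LP$, the core is empty.}
Let $(f,y)$ be an optimal fractional plan. Independently for each position and node with positive outflow, draw an outgoing move $e$ with probability proportional to $f_e$. Then draw at most one of its riders, choosing $j$ with probability $y_j/f_e$. The draws define a plan for one driver.

By induction on time, this plan uses move $e$ at a given node with probability $f_e/N$. It therefore serves $j$ at her node with probability $y_j/N$, and its average welfare is $\LP/N$.

Suppose that a core outcome gives driver $i$ the expected utility $\pi_i$, and rider $j$ the expected utility $\mu_j\ge0$. Apply the core inequality to driver $i$ and the riders served by the drawn plan, and average over the draws. This gives $\pi_i+\sum_jy_j\mu_j/N\ge\LP/N$. Summing over $i$ and using $y_j\le1$, total utility is at least $\LP>W$. This is impossible without a deficit.

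\medskip\noindent\emph{Step 4: envy-freeness.}
In the economy of Step~2, the flow $f^0$ can serve every rider whose value was raised. For large $K$, every optimal plan does so. In such a plan each move has, at each node, a driver with a rider. It also has an unserved rider of value $0$.

Suppose that the plan has prices $p$ as in the lemma. Individual rationality and envy-freeness for riders give $p\ge0$ and condition (ii) of a CE. By envy-freeness for drivers, all drivers at a position $u$ and a given node have the same expected continuation utility. Call it $\varphi_u$. Since every move carries a rider, \eqref{eq:dual} holds with equality for every move. If another driver makes the same move empty, she has the same utility, so the price is zero. We have a CE, contradicting $W<\LP$. \qed

\subsection{Proof of Lemma~\ref{lem:knot}}

For $1\le t\le T$, the positions with times less than $t$ induce a connected graph, since each is reached from $r$. So do those with times at least $t$, since each reaches $s$.

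\medskip\noindent\emph{Part (a).}
Let $e_1,\dots,e_4$ be the knot. Let the tree branch at time $t$, with one outcome for each pairing that is linked after $t$. By a \emph{side} we mean either the graph before $t$, or the graph from $t$ onward in one outcome. Each of the three pairings can be assigned to a different side in which it is linked.

Give $e_1,\dots,e_4$ the values $z=\frac12,\frac12,-\frac12,-\frac12$, and give all other moves that cross $t$ the value $0$. These values sum to zero and each side is connected. So $z$ extends to each side with conservation at every position.

On a side that is assigned a pairing, with linking sets $S$ and $S'$, we choose the extension as follows. Send $\frac12$ along a path inside $S$ between the ends of its pair, and do the same in $S'$. Every position now has an integer imbalance, and the imbalances sum to zero. Remove them by an integer flow on a spanning tree of the side. The resulting $z$ is an adapted circulation. It is an integer on every move with exactly one end in $S$, except for the two moves of the pair. The same holds for $S'$.

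Suppose that $\hat z$ is a rounding of $z$, and put $d_k=\hat z_{e_k}-z_{e_k}$. These numbers do not depend on the outcome, because the four moves start before $t$. Conservation of $\hat z-z$ on $S$ and on $S'$ gives $d_k+d_l=0$ for both pairs of the pairing. Using all three pairings,
\[
d_1+d_2=d_1+d_3=d_2+d_3=0 .
\]
So $d_1=0$ and $\hat z_{e_1}=\frac12$, a contradiction.

\medskip\noindent\emph{Part (b).}
Let $P_i$ be the set of the $i$ earliest positions, and let $G/P_i$ be obtained by contracting it to a vertex. The graph $G/P_1=G$ is not planar, and contracting all positions but $s$ leaves a planar graph. Take the least $i$ for which $G/P_i$ is planar. Put $H=G/P_{i-1}$, let $\rho$ be its contracted vertex, and let $v$ be the $i$th position. Then $\rho v$ is an edge of $H$, the graph $H$ is not planar, and $H/\rho v$ is planar.

A \emph{model} of a graph in $H$ is a family of disjoint connected \emph{branch sets}, one for each vertex, such that the sets of adjacent vertices are joined by an edge. By the theorem of \citet{Wagner}, a graph is non-planar if and only if it contains a model of $K_5$ or $K_{3,3}$. Since $H$ is connected, we can enlarge such a model so that it contains $\rho$ and $v$.

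In no such model do $\rho$ and $v$ share a branch set, since $H/\rho v$ is planar. Call a model \emph{opposite} if it is a model of $K_{3,3}$ with $\rho$ and $v$ on opposite sides. Choose an opposite model if there is one, and otherwise any model containing $\rho$ and $v$.

We claim that the branch sets of $\rho$ and $v$ can be made singletons without changing the type of the model. Call them $B\ni\rho$ and $B'\ni v$. Let $C_1,\dots,C_m$ be the branch sets other than $B'$ that must be adjacent to $B$. Then $m=2$ in an opposite model, and $m=3$ otherwise. When $m=3$, the set $B'$ is also adjacent to $C_1,C_2,C_3$. In that case let $Z$ be the sixth branch set for $K_{3,3}$, and let $Z=\emptyset$ for $K_5$.

Fix a spanning tree of $B$ rooted at $\rho$. For each $k$, take the tree path from $\rho$ to a vertex adjacent to $C_k$, and let $Q_k$ be its set of vertices other than $\rho$. This set may be empty. Two sets $Q_k$ meet if and only if they contain the same child of $\rho$. There are three cases.
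\begin{enumerate}
\item The sets $Q_k$ are pairwise disjoint. Replace each $C_k$ by $C_k\cup Q_k$, and replace $B$ by $\{\rho\}$. This is a model of the same type, since the edge $\rho v$ joins $\{\rho\}$ to $B'$.
\item All the sets $Q_k$ contain the same child of $\rho$. Replace $B$ by $\bigcup_kQ_k$, and $B'$ by $B'\cup\{\rho\}$. This is a model in which $\rho$ and $v$ share a branch set, which is impossible.
\item We have $m=3$, and exactly two of the sets meet, say $Q_1$ and $Q_2$. Then
\[
\{\rho\},\ C_1,\ C_2\qquad\text{and}\qquad Q_1\cup Q_2,\ \ B',\ \ C_3\cup Q_3\cup Z
\]
are the two sides of an opposite model. This contradicts our choice of model.
\end{enumerate}
So the first case holds. The same argument with $\rho$ and $v$ exchanged makes $B'=\{v\}$ and leaves $B=\{\rho\}$ unchanged. This proves the claim. All other branch sets now consist of positions later than $v$.

Suppose first that the model is opposite, with sides $\{\rho\},X_1,X_2$ and $\{v\},Y_1,Y_2$. Choose moves $e_1,e_2$ from $P_{i-1}$ to $Y_1,Y_2$, and moves $e_3,e_4$ from $v$ to $X_1,X_2$. They cross time $t=\tau(v)+1$. The sets $P_{i-1}$ and $\{v\}$ link the pairing $12|34$ before $t$. The sets $Y_1\cup X_1$ and $Y_2\cup X_2$ link $13|24$ after $t$. The sets $Y_1\cup X_2$ and $Y_2\cup X_1$ link $14|23$ after $t$. This is a knot.

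Otherwise, choose a move $e_k$ from $P_{i-1}$ to $C_k$ for $k=1,2,3$, and a move $e_4$ from $P_{i-1}$ to $v$. They cross time $t=\tau(v)$. For $\{k,l,l'\}=\{1,2,3\}$, the sets $C_k\cup\{v\}$ and $C_l\cup C_{l'}\cup Z$ are connected and disjoint. They link the pairing $k4|ll'$ after $t$. This is again a knot. \qed

\subsection{Proof of Theorem~\ref{thm:planar}}

Part (ii) follows from Lemmas~\ref{lem:knot} and~\ref{lem:round}. For part (i), fix a plane drawing of $G$ and an adapted circulation $z$. Every circulation on a connected plane graph can be written as
\[
z_e=h(\text{face right of }e)-h(\text{face left of }e),
\]
where the function $h$ on faces is unique up to a constant \citep[see][]{KNK}. In each scenario, choose $h$ so that one fixed face incident with $r$ has height $0$.

We claim that the heights of all faces incident with a position $u$ are known at time $\tau(u)$. The values of $z$ on all moves into and out of $u$ are known at that time. They give the differences between consecutive faces around $u$, so it suffices to know one of these heights. For $u=r$ we have the fixed face. Any other $u$ has an incoming move. A face bordering this move is also incident with its earlier tail, so the claim follows by induction on time.

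Now put
\[
\hat z_e=\lfloor h(\text{face right of }e)\rfloor-\lfloor h(\text{face left of }e)\rfloor .
\]
This is a circulation in each scenario, since the differences telescope around each position. It is adapted by the claim, and it equals $z_e$ whenever $z_e$ is an integer. So every adapted circulation can be rounded. Lemma~\ref{lem:round} and Theorem~\ref{thm:stp} complete the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:mfp} and~\ref{cor:street}}

\begin{proof}[Proof of Corollary~\ref{cor:mfp}]
With one location the network is planar. Suppose that there are two locations $A$ and $B$, one period apart, and let $z$ be an adapted circulation. Let $\alpha_t$ and $\beta_t$ be its inflows at $(A,t)$ and $(B,t)$. Call an integer pair \emph{admissible} at $t$ if its two entries and their sum are obtained by rounding $\alpha_t$, $\beta_t$ and $\alpha_t+\beta_t$ up or down. The admissible pairs are the vertices of a point, segment or triangle that has $(\alpha_t,\beta_t)$ in its relative interior.

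We round $z$ one period at a time, keeping the inflows admissible. Any admissible pair at time $1$ gives a rounding on the three moves from $r$. Suppose that we reach a node at time $t$ with an admissible pair. Form a small network from the moves that start at time $t$, as follows. Add a vertex that receives $\alpha_t+\beta_t$ from $s$ and supplies $(A,t)$ and $(B,t)$. If $t+1<T$, add another that collects $\alpha_{t+1}$ and $\beta_{t+1}$ from the next two positions and sends their sum to $s$.

Then $z$ gives an ordinary circulation on this network. By the integrality of flows, it is an average of integer circulations that round every edge up or down. Their inflow pairs are admissible and average to $(\alpha_t,\beta_t)$, so every admissible pair occurs among them. Use one that has our pair. Its inflows at time $t+1$ are admissible. The completed rounding is adapted, and Lemma~\ref{lem:round} applies.

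In all other cases we find three moves that cross time $2$, with heads $u_1,u_2,u_3$, such that any two heads have directed paths to a common position that avoid the third head.
\begin{itemize}
\item If there are three locations $A,B,C$, take the three moves that stay in place from time $1$ to time $2$. For any two locations, one driver travels to the other's location while the other waits.
\item If there are two locations and $\delta=\delta(A,B)\ge2$, take the moves from time $1$ into $(A,2)$, $(B,2)$ and $(B,1+\delta)$ that stay at $A$, stay at $B$, and go from $A$ to $B$. The first two heads meet at $(A,2+\delta(B,A))$. The last two meet at $(B,1+\delta)$. The first and last meet at $(B,2+\delta)$.
\end{itemize}
By the bound on $T$, each meeting position has a further move that stays in place.

Put three drivers at $r$. The three chosen moves cost $1/3$, and the moves from $r$ and the exits are free. At time $2$, one of three equally likely outcomes $k$ is revealed. In outcome $k$, the two paths that avoid $u_k$ are free. So is the staying move from their meeting position, and it has one rider of value $1$. All other moves cost $2$.

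Sending half a driver along each chosen move costs $1/2$ and serves the rider fully in every outcome. So $\LP\ge1/2$. In an integer plan, a move of cost $2$ is never worthwhile. Sending one driver along a chosen move gives at most $2/3-1/3$, and sending two or more gives at most $1-2/3$. So $W\le1/3$, and the core is empty by Step~3 of the proof of Lemma~\ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:street}]
If the map is a path, number its stops in order and draw the position of stop $a$ at time $t$ at the point $(a,t)$. Moves between stops are diagonal segments, staying moves are vertical segments, and by parity none of them cross. Draw $r$ below, $s$ above, and the move from $r$ to $s$ around the outside. The network is planar, and Theorem~\ref{thm:planar}(i) applies.

Otherwise the map is a cycle or has a stop with three neighbors. In either case it has three stops $A,B,C$ such that each two are joined by a road path that avoids the third. Consider the moves from $r$ to $s$ and to the first positions of $A$, $B$ and $C$. They cross time $1$.

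The positions of the stops on the path from $A$ to $B$ form a connected set. The positions of $C$, together with $s$, form a connected set disjoint from it. So one pairing is linked after time $1$, and by symmetry all three are. The four moves form a knot, and Lemmas~\ref{lem:knot}(a) and~\ref{lem:round} give an economy with no CE.
\end{proof}

\end{document}
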